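# Overlaps of distortion balls near the sphere-covering bound: a dichotomy and a Poisson law for the Gaussian source

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper describes how the distortion balls of a lossy code can overlap. Take a Gaussian memoryless source of variance $\sigma^2$, mean-square error distortion, and any sequence of codes whose rate tends to $R\in(0,\infty)$. Put $d=\sigma^2e^{-2R}$, and call a codeword competitive if its total squared error exceeds the sphere-covering bound by at most a fixed constant. With probability tending to one, any two competitive codewords are at per-letter squared distance close to $0$ or close to $2d(1-d/\sigma^2)$, the value for a random code. Once near-duplicates are merged, their errors converge along subsequences to a Poisson process whose exponential intensity has a random, possibly zero, scale. Both results follow from a theorem on $N$ jointly Gaussian standard variables with arbitrary correlations: as $N\to\infty$, the probability that two of them exceed $Q^{-1}(1/N)$ while having a correlation bounded away from $0$ and $1$ vanishes.

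**Index Terms**—converse, Cox process, extremes of Gaussian vectors, finite blocklength regime, lossy source coding, random coding, sphere covering.

## I. Introduction

Kostina and Verdú [1] bound the size of the best lossy code from two sides. Their hypothesis-testing converse adds up the volumes of the distortion balls as though they were disjoint. Their achievability bound evaluates random coding exactly, so there the balls overlap independently. They point out that overlaps are what prevent the converse from being attained. This raises a structural question: *which patterns of overlap can a code have?* One might expect a well-designed code to place the competitors of each codeword at a preferred distance, as a lattice does in low dimension.

For the Gaussian memoryless source (GMS) at a fixed positive rate, there is no such freedom within a constant of the sphere-covering bound. For every sequence of codes, with probability tending to one, any two codewords $c_i,c_j$ whose total squared errors come within a fixed constant of that bound satisfy

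$$\frac1n|c_i-c_j|^2\approx0\qquad\text{or}\qquad\frac1n|c_i-c_j|^2\approx2d\left(1-\frac d{\sigma^2}\right).\tag{1}$$

Apart from near-duplicates and a random shift, the errors of these codewords are asymptotically distributed as in a random code. The consequences include the following.

- If a code stays within a constant of the bound and has no near-duplicates, the gap between its best and second-best total squared errors is asymptotically exponential with mean $2d$.
- Exponentially many congruent caps of fixed total area cover at most a fraction $1/e+o(1)$ of the sphere exactly once. If they cover as much as random caps do, their multiplicity is asymptotically Poisson.
- For jointly Gaussian standard variables with any correlations, every limit law of the maximum under the i.i.d. normalization is a mixture of Gumbel laws, possibly with mass at $-\infty$.

Section II gives the definitions, and Section III reviews earlier work. Section IV proves the dichotomy for Gaussian vectors. Section V derives the Poisson law, and Section VI particularizes both results to the GMS.

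## II. Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $Q=1-\Phi$ is the standard Gaussian complementary cdf.

### A. Operational definitions

Let $X\in\mathbb R^n$ be spherically symmetric, with $|X|^2/n\to\sigma^2>0$ in probability. This covers the GMS and the uniform distribution on a sphere. Let $\frac1n\log M\to R\in(0,\infty)$, and set

$$d=\sigma^2e^{-2R},\qquad\Delta=2d\left(1-\frac d{\sigma^2}\right).\tag{2}$$

Let $\varphi_M$ be the half-angle of a cap that occupies a fraction $1/M$ of the sphere. A ball of squared radius $r^2\sin^2\varphi_M$ covers at most a fraction $1/M$ of the sphere of radius $r$. We therefore call $|X|^2\sin^2\varphi_M$ the *sphere-covering bound* on the total squared error.

**Definition 1.** The *slack* of codeword $c_i$ and the *correlation* of two codewords are

$$S_i=\frac{|X|^2\sin^2\varphi_M-|X-c_i|^2}{2d},\qquad\rho_{ij}=1-\frac{|c_i-c_j|^2}{n\Delta}.\tag{3}$$

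A sequence of codes with $M$ codewords is *efficient* if $\max_iS_i$ is bounded in probability.

The factor $1/(2d)$ is the slope $\lambda^\star$ in the $d$-tilted information of [1].

### B. Regular arrays

An *array* consists, for each $n$, of a random element $X$, finitely many real functions $S_i(X)$, and deterministic numbers $\rho_{ij}=\rho_{ji}\le1$.

**Definition 2.** An array is *regular with density bound* $\bar\mu\in(0,\infty)$ if it has the following two properties.

*Property 1.* For every interval $A$ that is bounded below,

$$\limsup_{n\to\infty}\sum_i\mathbb P[S_i\in A]\le\bar\mu\int_Ae^{-s}\,ds.\tag{4}$$

*Property 2.* For every $k\geq1$ there are an exchangeable pair $(X',X)$, a standard Gaussian vector $G$ independent of $X'$, and unit vectors $u_i=u_i(X')$ such that

$$S_i(X)=S_i(X')-k+\sqrt{2k}\,\langle G,u_i\rangle+o(1),\qquad\langle u_i,u_j\rangle=\rho_{ij}+o(1).\tag{5}$$

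Here, for every fixed $L$, the largest error over the indices with $|S_i(X')|,|S_j(X')|\le L$ tends to zero in probability.

We write $o_k(1)$ for a quantity whose upper limit in absolute value, as $n\to\infty$, vanishes as $k\to\infty$.

**Lemma 1.** For a regular array and fixed $K$,

$$\mathbb P\big[\exists i\colon S_i(X)\ge-K,\ |S_i(X')+k|>k^{2/3}\big]=o_k(1).\tag{6}$$

*Proof.* Interchange $X$ and $X'$, and take $\sqrt k\ge K$. Treat the indices with $S_i(X')>\sqrt k$ by (4), and the others by (4) and (5). The upper limit of the probability is then at most

$$\bar\mu e^{-\sqrt k}+2\bar\mu e^K\,Q\left(\frac{k^{2/3}-\sqrt k-1}{\sqrt{2k}}\right).\qquad\blacksquare$$

**Definition 3.** Rank the indices by decreasing $S_i$, breaking ties by index. Index $i$ is a *leader* if no higher-ranked $j$ has $\rho_{ij}>\frac12$. The *leader process* is $\Pi=\sum_{i\text{ leader}}\delta_{S_i}$.

## III. Prior work

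### A. Bounds on code size

The geometric analysis of the GMS goes back to Sakrison [2] and Wyner [3]. Kostina and Verdú [1, Theorem 40] determined its dispersion. Tan [4] proves that the third-order term is $\frac12\log n$ for discrete memoryless sources, and reviews the Gaussian case.

Overlaps enter at the constant term. Erdős, Few and Rogers [5] showed that a substantial amount of overlap is unavoidable in high dimension. Hoehner and Kur [6] proved that $N\to\infty$ congruent caps of total area one cover at most $1-1/e+o(1)$ of the sphere, provided that they come in antipodal pairs and $\log N=o(\sqrt n)$. Taricco [7] quantifies the corresponding gap for the Gaussian channel. These results bound one functional of the overlap pattern and do not describe the pattern itself.

### B. Statistics of good codes

Weissman and Ordentlich [8] and Schieler and Cuff [9] describe the joint statistics of the source word and the selected codeword for codes that approach the rate-distortion function. That level of precision cannot yield (1); see Remark 2.

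### C. Extremes of Gaussian vectors

Berman [10] obtained the Gumbel limit for stationary sequences whose correlations decay fast enough. Two departures from it are classical. Weak long-range correlation produces a random shift (Mittal and Ylvisaker [11]). Correlation tending to one produces clusters (Hsing, Hüsler and Reiss [12]). Each of these theorems assumes a particular correlation structure. Without such an assumption, Chatterjee [13] and Ding, Eldan and Zhai [14] show that many nearly orthogonal near-maximizers exist, but they do not exclude intermediate correlations.

Our proof draws on several earlier ideas. Stationary particle systems with independent increments are mixed Poisson, as shown by Liggett [15] and by Ruzmaikina and Aizenman [16]. Arguin and Aizenman [17] treat correlated increments with finitely many correlation values, under a stronger invariance assumption. Lemma 2 below is an analogue of Talagrand's positivity principle [18], proved here by Gaussian interpolation instead of the Ghirlanda–Guerra identities. Lemma 3 is the argument of Paouris and Valettas [19].

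## IV. A dichotomy for Gaussian vectors

### A. Main result

Let $t\ge4$. A *$(t,\bar\mu)$-family* is a finite collection

$$S_i=t\langle X,u_i\rangle-\theta_i,\qquad|u_i|=1,\qquad|\theta_i-t^2|\le t^{3/2},\tag{7}$$

where $X$ is a standard Gaussian vector and the densities $\mu_i$ of the $S_i$ at zero satisfy $\sum_i\mu_i\le\bar\mu$. We put $\rho_{ij}=\langle u_i,u_j\rangle$.

**Theorem 1 (Dichotomy).** Fix $\bar\mu,K>0$ and $0<\delta<\frac12$. As $t\to\infty$, uniformly over all $(t,\bar\mu)$-families,

$$\mathbb P\big[\exists i,j\colon S_i,S_j\ge-K,\ \rho_{ij}\notin(-\delta,\delta)\cup(1-\delta,1]\big]\to0.\tag{8}$$

*Remark 1.* A union bound cannot prove (8), because the expected number of offending pairs may diverge. The proof argues by contradiction. If such pairs occurred, every index in a suitable set would be joined to the top of the ranking by a chain of positively correlated steps. Chains of different lengths would then force too many indices to the top at once.

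### B. Proof of Theorem 1

We need two auxiliary results. The first is proved in Appendix A.

**Lemma 2 (Positivity).** Let $Y_l=t\langle X,a_l\rangle+m_l$ be a finite family with $|a_l|\le1$, one of whose members is identically zero. Let $Z=\sum_le^{3Y_l}$. For fixed $B,\delta>0$, uniformly over such families as $t\to\infty$,

$$\mathbb P\big[\log Z\le B,\ \exists i,l\colon Y_i,Y_l\ge-B,\ \langle a_i,a_l\rangle\le-\delta\big]\to0.\tag{9}$$

**Lemma 3 (Lower tail).** Let $F$ be the maximum of finitely many nonconstant jointly Gaussian variables. If $\mathbb P[|F|\le B]\ge c$ with $0<c<1$, then for $y\ge B$,

$$\mathbb P[F\le-y]\le Q\left(\frac{c(y-B)}B-Q^{-1}(c)\right).\tag{10}$$

*Proof.* Ehrhard's inequality [20] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $h(a)=\Phi^{-1}(\mathbb P[F\le a])$ is concave. We may assume $h(-B)>-\infty$. Then $h(-B)\le Q^{-1}(c)$ and $h(B)-h(-B)\ge\sqrt{2\pi}\,c$. To the left of $-B$ the slope of $h$ is therefore at least $c/B$. $\blacksquare$

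*Proof of Theorem 1.* Take any sequence of families with $t\to\infty$. The density of $S_i$ is

$$p_i(s)=\mu_i\exp\left(-\frac{\theta_is}{t^2}-\frac{s^2}{2t^2}\right).\tag{11}$$

It is at most $\mu_ie^{-s/2}$ for $s\ge0$ and at most $\mu_ie^{2|s|}$ for $s\le0$. Consequently

$$\mathbb P[S_i\ge-K]\le3e^{2K}\mu_i.\tag{12}$$

The sum $Z=\sum_ie^{3S_i}$ is bounded in probability, since $\mathbb P[\max_iS_i>B]\le2\bar\mu e^{-B/2}$ and $\mathbb E\sum_ie^{3S_i}1\{S_i\le B\}\le\bar\mu(1+e^{5B/2})$.

The sequence is a regular array. Property 1 follows from (11). For Property 2, take $X',G$ independent and set

$$X=\vartheta X'+\sqrt{1-\vartheta^2}\,G,\qquad\vartheta=1-k/t^2.\tag{13}$$

For each index $j$ define

$$S_l^j=S_l-\rho_{jl}S_j,\qquad Z^j=\sum_le^{3S_l^j}.\tag{14}$$

The family $(S_l^j)_l$ depends only on the component of $X$ orthogonal to $u_j$, so it is independent of $S_j$. Its covariance is $t^2(\rho_{il}-\rho_{ij}\rho_{jl})$, and $S_j^j=0$.

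*Step 1: negative correlations.* If $\rho_{ij}\le-\delta$, the Chernoff bound gives

$$\mathbb P[S_i+S_j\ge-2K]\le e^{-t^2(1+o(1))/(1-\delta)}.$$

Since $\mu_i\mu_j=e^{-t^2(1+o(1))}$, such pairs contribute $o(1)\bar\mu^2$ to (8).

*Step 2: transitivity.* For fixed $B,\delta'>0$,

$$\mathbb P\big[\exists i,j,l\colon S_i,S_j,S_l\ge-B,\ \rho_{il}<\rho_{ij}\rho_{jl}-\delta'\big]\to0.\tag{15}$$

By enlarging $B$, it suffices to prove this on the event $\log Z\le B$. There an offending triple has $|S_j|\le B$, $\log Z^j\le4B$ and $S_i^j,S_l^j\ge-2B$. Apply Lemma 2 to $(S_l^j)_l$, use its independence of $S_j$, and sum over $j$ using (12).

*Step 3: a core.* Write $j\sim l$ if $\delta\le\rho_{jl}\le1-\delta$. Suppose that along a subsequence, with probability at least $4\eta>0$, some pair $j\sim l$ has $S_j,S_l\ge-K$. Enlarge $K$ so that $\mathbb P[\log Z>K]\le\eta/4$.

For a set $V$ of indices, put

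$$F_j^V=\max\{S_l^j\colon l\in V,\ l\sim j\},\qquad c=\frac{\eta e^{-2K}}{3\bar\mu}.\tag{16}$$

Start from the full index set. Delete, one at a time, any $j$ with $\mathbb P[|F_j^V|\le2K]<c$, where $V$ is the current set. Stop when no such $j$ remains.

Suppose that $\log Z\le K$, that $j\sim l$ have $S_j,S_l\ge-K$, and that $j$ is the first of the two to be deleted. Then $|S_j|\le K$, and $|F_j^V|\le2K$ for the set $V$ current at that deletion. By independence and (12), this happens with total probability at most $\eta$.

From now on $V$ is the final set and $F_j=F_j^V$. We have shown that

$$\mathbb P[\exists j\in V\colon|S_j|\le K]\ge2\eta,\qquad\mathbb P[|F_j|\le2K]\ge c\quad\text{for all }j\in V.\tag{17}$$

*Step 4: ascent.* By (11), Lemma 3 and independence, for $y_0\ge4K/\delta$,

$$\mathbb P\left[\exists j\in V\colon S_j\le-y_0,\ F_j\le\tfrac\delta2S_j\right]\le\bar\mu\int_{y_0}^\infty e^{2y}\,Q\left(\frac{c(\delta y/2-2K)}{2K}-Q^{-1}(c)\right)dy.\tag{18}$$

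The integral converges, so we can fix $y_0$ that makes the right side at most $\eta/4$. Outside the event in (18), every $j\in V$ with $S_j\le-y_0$ has a neighbor $l\in V$ with

$$S_l=S_l^j+\rho_{jl}S_j\ge\left(1-\tfrac\delta2\right)S_j.\tag{19}$$

Fix a large $k$. Choose $m$ with $(1-\delta/2)^m\,2k<y_0$, and set $r_k=\delta^m/2$. Assume also that the event in (15) does not occur, for $B=2k$ and $\delta'=\delta^m/(2m)$.

Starting from any $j\in V$ with $S_j\ge-2k$, at most $m$ applications of (19) lead to an index $i$ with $S_i\ge-y_0$. After $a$ steps, the correlation with $j$ is at least $\delta^a-a\delta'$, by induction and (15). Therefore

$$S_i\ge-y_0,\qquad\rho_{ij}\ge r_k.\tag{20}$$

*Step 5: contradiction.* Use the pair $(X',X)$ of (13). For $k$ large and then $t$ large, each of the following fails with probability at most $\eta/4$:

- $\log Z(X')\le K$;
- the event in (18) does not occur at $X'$;
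- the event in (15) does not occur at $X'$;
- every $j$ with $S_j(X)\ge-K$ has $-2k\le S_j(X')\le-k/2$, by Lemma 1.

By (17) and (20), with probability at least $\eta$ some $j$ has $|S_j(X)|\le K$ while the following event occurs at $X'$:

$$\mathcal D_j=\Big\{\log Z^j\le K+6k,\ \exists i\colon\rho_{ij}\ge r_k,\ S_i^j\ge-y_0+\tfrac k2\rho_{ij}\Big\}.\tag{21}$$

This event depends only on the component of $X'$ orthogonal to $u_j$, so it is independent of $S_j(X)$. By (12),

$$\sum_j\mu_j\,\mathbb P[\mathcal D_j]\ge2\eta',\qquad\eta'=\frac{\eta e^{-2K}}6.\tag{22}$$

Consider the measures $\mathfrak m_t=\sum_j\mu_j\,\mathrm{Law}(\log Z^j)$ on the compact space $[0,\infty]$. They have mass at most $\bar\mu$, so along a further subsequence they converge weakly to some $\mathfrak m$. Choose $A$ with $\mathfrak m([A,\infty))<\eta'$; note that $A$ does not depend on $k$. For each fixed $k$, eventually $\mathfrak m_t([A,K+6k])\le\eta'$.

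On $\mathcal D_j\cap\{\log Z^j<A\}$ we have $S_i^j\le A$, which forces $\rho_{ij}\le2(A+y_0)/k$. So for every large $k$, eventually

$$\sum_j\mu_j\,\mathbb P\left[\log Z^j<A,\ \exists i\colon S_i^j\ge-y_0,\ r_k\le\rho_{ij}\le\frac{2(A+y_0)}k\right]\ge\eta'.\tag{23}$$

Since $r_k>0$, for any $L$ we can choose $k_1<\dots<k_L$ for which the intervals of correlations in (23) are disjoint. When $\log Z^j<A$, at most $e^{A+3y_0}$ indices have $S_i^j\ge-y_0$. Adding the $L$ inequalities (23) gives

$$L\eta'\le\bar\mu e^{A+3y_0},$$

which is false for large $L$. $\blacksquare$

## V. Poisson approximation

**Theorem 2 (Poisson approximation).** Consider a regular array with density bound $\bar\mu$.

(a) The dichotomy (8) holds as $n\to\infty$, for all $K$ and $\delta$.

(b) Every subsequence has a further subsequence along which $\Pi$ converges in distribution to a Poisson process with random intensity $We^{-s}\,ds$, where $W\ge0$ and $\mathbb E[W]\le\bar\mu$. The convergence includes the numbers of points in half-lines $[s,\infty)$.

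*Proof.* Let $g_k$ be the density of $\mathcal N(-k,2k)$, and define

$$I=\{i\colon|S_i(X')+k|\le k^{2/3}\},\qquad\tilde S_i=S_i(X')-k+\sqrt{2k}\,\langle G,u_i\rangle.\tag{24}$$

Since $\int e^zg_k(z)\,dz=1$, Property 1 gives

$$\limsup_{n\to\infty}\mathbb E\sum_{i\in I}g_k(-S_i(X'))\le\bar\mu.\tag{25}$$

(a) Given $X'$, the family $(\tilde S_i)_{i\in I}$ has the form (7) with $t=\sqrt{2k}$. Its densities at zero add up to the sum in (25). It is therefore a $(t,\mu')$-family except with probability $\bar\mu/\mu'+o(1)$.

By Lemma 1 and (5), except with probability $o_k(1)$, an offending pair at $X$ is an offending pair of this family for the parameters $K+1$ and $\delta/2$. Let $n\to\infty$, then let $k\to\infty$ using Theorem 1, and finally let $\mu'\to\infty$.

(b) Fix a continuous $f\ge0$ supported in $[-K,K]$. For fixed $k$, the number of indices with $S_i(X')\ge-2k$ is bounded in probability. By (a), with probability tending to one they split into classes, with correlation $1-o(1)$ within a class and $o(1)$ between classes.

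By (5), passing from $X'$ to $X$ shifts all members of a class by the same amount, up to $o(1)$. Given $X'$, the shifts of different classes are asymptotically independent with density $g_k$. By Lemma 1, except with probability $o_k(1)$, only members of $I$ reach $[-K-1,\infty)$.

Let $I^\star$ be the set of leaders at $X'$ that lie in $I$. It follows that

$$\mathbb E\left[e^{-\Pi(f)}\right]=\mathbb E\prod_{i\in I^\star}\left(1-\int(1-e^{-f(s)})\,g_k(s-S_i(X'))\,ds\right)+o_k(1).\tag{26}$$

For $i\in I$ and $|s|\le K$,

$$g_k(s-S_i(X'))=g_k(-S_i(X'))\,e^{-s}\left(1+O(k^{-1/3})\right),$$

and $g_k\le k^{-1/2}$. With $W_{k,n}=\sum_{i\in I^\star}g_k(-S_i(X'))$, equation (26) becomes

$$\mathbb E\left[e^{-\Pi(f)}\right]=\mathbb E\exp\left(-W_{k,n}\int(1-e^{-f(s)})\,e^{-s}\,ds\right)+o_k(1).\tag{27}$$

By (25) and a diagonal argument, there is a subsequence along which $W_{k,n}\to W_k$ in distribution for every integer $k$, with $\mathbb E[W_k]\le\bar\mu$. Let $W$ be a limit point in distribution of the $W_k$. Then (27) gives convergence of the Laplace functionals. The statement for half-lines follows because, by (4), $\mathbb P[\max_iS_i>L]\le\bar\mu e^{-L}+o(1)$. $\blacksquare$

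**Corollary 3 (Multiplicity).** For a regular array with density bound $\bar\mu$, let $N=\#\{i\colon S_i\ge0\}$. Then

$$\liminf_{n\to\infty}\mathbb P[N=0]\ge e^{-\bar\mu},\qquad\limsup_{n\to\infty}\mathbb P[N=1]\le\frac1e.\tag{28}$$

If $\mathbb P[N=0]\to e^{-\bar\mu}$, then $\sum_i\delta_{S_i}$ converges to the Poisson process with intensity $\bar\mu e^{-s}\,ds$.

*Proof.* The top index is a leader. Along the subsequences of Theorem 2, therefore, $\mathbb P[N=0]\to\mathbb E[e^{-W}]\ge e^{-\bar\mu}$ and $\limsup\mathbb P[N=1]\le\mathbb E[We^{-W}]\le1/e$.

Equality in the first bound forces $W=\bar\mu$, by strict convexity. In that case Fatou's lemma shows that the leaders exhaust the bound (4). The expected number of other indices in any half-line $[s,\infty)$ then vanishes. $\blacksquare$

**Corollary 4 (Gaussian maxima).** For each $N$, let $Z_1,\dots,Z_N$ be jointly Gaussian standard variables with any correlation matrix, and let $t=Q^{-1}(1/N)$. Every subsequence has a further subsequence along which, for all $s$,

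$$\mathbb P\left[t\left(\max_iZ_i-t\right)\le s\right]\to\mathbb E\exp\left(-We^{-s}\right)\tag{29}$$

for some $W\ge0$ with $\mathbb E[W]\le1$.

*Proof.* The variables $t(Z_i-t)$ have the form (7) with $\sum_i\mu_i\to1$. They form a regular array with density bound $1$. $\blacksquare$

## VI. Gaussian memoryless source

We return to the setting of Section II-A.

**Theorem 5 (Overlaps, GMS).** Let $X$ be the GMS, or any source as in Section II-A, and let $\frac1n\log M\to R\in(0,\infty)$. Take any sequence of codebooks with at most $\bar\mu M$ codewords, where $\bar\mu$ is fixed. For all $K,\delta>0$, with probability tending to one, every two codewords with slack at least $-K$ satisfy

$$\frac1n|c_i-c_j|^2<\delta\qquad\text{or}\qquad\left|\frac1n|c_i-c_j|^2-\Delta\right|<\delta.\tag{30}$$

The conclusions of Theorem 2(b) and Corollary 3 also hold for the slacks.

*Proof.* Appendix B shows that (3) is a regular array, after conditioning on an event of probability tending to one. $\blacksquare$

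**Example 1.** Draw $M$ codewords independently and uniformly from the sphere of squared radius $n\sigma^2\cos^2\varphi_M$, essentially the ensemble of [1, Theorem 37]. For the GMS, formula (38) below shows that, averaged over the ensemble, the slacks converge to the process of Theorem 2(b) with

$$W=\exp\left(-\frac{\sigma^2-d}{4d}\,\xi^2\right),\qquad\xi\sim\mathcal N(0,1).\tag{31}$$

Here $\xi$ is the normalized fluctuation of $|X|^2$. Since $W>0$, efficient codes exist. For the uniform source on the sphere of radius $\sqrt n\,\sigma$, the same ensemble gives $W=1$.

**Corollary 6 (Runners-up).** For an efficient sequence of codes, let $E_1\le E_2\le\dots$ be the total squared errors of the leaders. For every fixed $m$, the gaps $E_2-E_1,\dots,E_{m+1}-E_m$ converge in distribution to independent exponential variables with means $2d,\,2d/2,\dots,\,2d/m$. If the minimum squared distance of the code is at least $\delta n$ for a fixed $\delta>0$, the same holds for the ranking of all codewords.

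*Proof.* Efficiency forces $W>0$ almost surely. The limit points are $\log(W/\Gamma_a)$, where $\Gamma_1<\Gamma_2<\dots$ form a unit-rate Poisson process. The variables $\log(\Gamma_{a+1}/\Gamma_a)$ are independent exponentials with means $1/a$, whatever the law of $W$. Under the distance condition, (30) shows that with probability tending to one every codeword of slack at least $-K$ is a leader. $\blacksquare$

**Corollary 7 (Caps).** Place $e^{nR+o(n)}$ congruent caps on the sphere in $\mathbb R^n$, with $0<R<\infty$ and fixed total normalized area $\bar\mu$. They cover at most $1-e^{-\bar\mu}+o(1)$ of the sphere, and at most $1/e+o(1)$ of it exactly once. If the first bound is attained asymptotically, the number of caps covering a uniform point converges to the Poisson distribution with mean $\bar\mu$.

*Proof.* Take $X$ uniform on the sphere of radius $r=\sqrt n\,\sigma$, and let $1/M$ be the area of one cap. Put a codeword on the axis of each cap, at distance $r\cos\varphi_M$ from the origin. That cap is then the event $S_i\ge0$, and Theorem 5 applies. $\blacksquare$

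The first bound in Corollary 7 is the inequality studied in [6], and it is a by-product here. The other two statements use the description of the whole overlap pattern.

**Corollary 8 (Two descriptions).** Let $\hat X_1,\hat X_2$ be the nearest codewords to $X$ in two efficient codes, each of size $M$. With probability tending to one, the per-letter distortion of $(\hat X_1+\hat X_2)/2$ is within $o(1)$ of $d$ or of $d-\Delta/4$.

*Proof.* Apply (30) to the union of the two codebooks, with $\bar\mu=2$. By the parallelogram law, the distortion in question is $d-\frac1{4n}|\hat X_1-\hat X_2|^2+o(1)$. $\blacksquare$

*Remark 2.* The constant $K$ in Theorem 5 cannot be replaced by an arbitrary $o(n)$. The GMS is successively refinable [21], so two codes of rate $R+o(1)$ can share a first stage of distortion $d_1\in(d,\sigma^2)$ and use independent second stages. Their reproductions are then at per-letter squared distance close to $2d(1-d/d_1)$, which takes every value in $(0,\Delta)$. Theorem 5 shows that such intermediate values, although free at first order, require an unbounded excess in total squared error.

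## VII. Conclusion

For the Gaussian source at a fixed positive rate, the codewords within a constant of the sphere-covering bound can depart from a random code in two ways only. They can be nearly repeated, and their density can vary with the source word. The same two mechanisms account for every limit law of Gaussian maxima under the i.i.d. normalization.

The proof gives no rate of convergence. It uses the Gaussian structure in Lemmas 2 and 3, and we make no claim for discrete sources.

## Appendix A: Proof of Lemma 2

Let $P$ be the probability in (9), and fix $0<\epsilon<1$. Define

$$A_0=\max\{B,1\},\qquad A_{m+1}=2\epsilon^{-2}e^{2A_m/\epsilon}.$$

For some $m<\lceil1/\epsilon\rceil$ we have $\mathbb P[A_m<\log Z\le A_{m+1}]\le\epsilon$. Put

$$A=A_m,\qquad\Lambda=A/\epsilon,\qquad\tau=A_{m+1}/2=\epsilon^{-2}e^{2\Lambda},\tag{32}$$

and assume $t^2\ge A_{\lceil1/\epsilon\rceil}$. This threshold does not depend on the family. Note that $\tau\ge\Lambda\ge A$ and $Z\ge1$.

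Write $w_l(x)=e^{3Y_l(x)}$, and define

$$H(x,x')=\log\frac{\sum_{i,l}w_i(x)\,w_l(x')\,e^{-\Lambda\langle a_i,a_l\rangle}}{Z(x)\,Z(x')}.\tag{33}$$

Then $|H|\le\Lambda$, and both partial gradients of $H$ have norm at most $6t$.

Let $\pi$ be the distribution on pairs $(i,l)$ proportional to the terms of the numerator, with marginals $\pi_1,\pi_2$. The logarithm of $\pi/(\pi_1\times\pi_2)$ equals $-\Lambda\langle a_i,a_l\rangle$ plus a function of $i$ plus a function of $l$. Hence

$$\begin{aligned}\sum_b\frac{\partial^2H}{\partial x_b\,\partial x'_b}&=9t^2\big(\mathbb E_\pi\langle a_i,a_l\rangle-\mathbb E_{\pi_1\times\pi_2}\langle a_i,a_l\rangle\big)\\&=-\frac{9t^2}\Lambda\big(D(\pi\|\pi_1\times\pi_2)+D(\pi_1\times\pi_2\|\pi)\big)\le0.\end{aligned}\tag{34}$$

Let $\chi(x)=\chi_0(\log Z(x)/\tau)$. Here $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and satisfies $|\chi_0'|\le2$. Thus $|\nabla\chi|\le6t/\tau$.

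For an independent copy $G$ of $X$, put $X_\vartheta=\vartheta X+\sqrt{1-\vartheta^2}\,G$ and

$$\psi(\vartheta)=\mathbb E\big[\chi(X)\,\chi(X_\vartheta)\,H(X,X_\vartheta)\big].$$

By Gaussian integration by parts, $\psi'(\vartheta)$ is the expectation of $\sum_b\partial_{x_b}\partial_{x'_b}$ applied to the integrand. So (34) gives $\psi'\le72t^2/\tau+36t^2\Lambda/\tau^2$, and

$$\psi(1)\le\psi(1-\tau/t^2)+108.\tag{35}$$

*Lower bound on $\psi(1)$.* When $\log Z\le A$, the zero member of the family gives $H\ge-2A$. On the event in (9), the offending pair gives $H\ge\Lambda\delta-6B-2A$. The event $A<\log Z\le2\tau$ contributes at least $-\epsilon\Lambda$. Thus

$$\psi(1)\ge\Lambda\delta P-8A-\epsilon\Lambda=\Lambda(\delta P-9\epsilon).\tag{36}$$

*Upper bound at $\vartheta=1-\tau/t^2$.* Define

$$Z_i(x')=\sum_{l\colon\langle a_i,a_l\rangle\le-\epsilon}w_l(x'),\qquad\Xi=\sum_i\frac{w_i(X)}{Z(X)}\,\frac{Z_i(X_\vartheta)}{Z(X_\vartheta)}.$$

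Then $e^H\le e^{\epsilon\Lambda}+e^\Lambda\Xi$, so $H\le\epsilon\Lambda+e^\Lambda\Xi$.

Fix $X$, an index $i$ with $Z_i\not\equiv0$, and the component of $G$ orthogonal to $a_i$. The remaining variable

$$\zeta=-t\sqrt{1-\vartheta^2}\,\langle G,a_i\rangle/|a_i|$$

is Gaussian with variance at least $\tau$, and $\partial_\zeta\log Z_i\ge3\epsilon$. Also,

$$\frac{Z_i}Z\,1\{\log Z\le A\}\le\min\{1,Z_i\}\,1\{\log Z_i\le A\},$$

and the right side has Lebesgue integral at most $(A+1)/(3\epsilon)$ in $\zeta$. It follows that $\mathbb E[\Xi\,1\{\log Z(X_\vartheta)\le A\}]\le\Lambda/\sqrt\tau$.

The event $A<\log Z(X_\vartheta)\le2\tau$ contributes at most $\epsilon\Lambda$ to $\psi$. Therefore

$$\psi(1-\tau/t^2)\le2\epsilon\Lambda+\frac{e^\Lambda\Lambda}{\sqrt\tau}=3\epsilon\Lambda.\tag{37}$$

Combining (35)–(37) gives $\delta P\le120\epsilon$. Since $\epsilon$ is arbitrary, the lemma follows. $\blacksquare$

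## Appendix B: Regularity of the slacks

Choose $\varsigma_n\to0$ so that the event $\big||X|^2/n-\sigma^2\big|\le\varsigma_n$ has probability tending to one, and condition on it. All estimates below are uniform in the radius $r=|X|$ on this event.

A cap of half-angle $\varphi\le\pi/2$ has normalized area between $c_0n^{-1/2}\sin^{n-1}\varphi$ and $\sin^{n-1}\varphi$, for an absolute constant $c_0>0$. So $D=r^2\sin^2\varphi_M$ satisfies $D/n\to d$.

*Property 1.* Let $|c|=b$ and $y<r^2$. When it is nonempty, the set $\{x\colon|x|=r,\ |x-c|^2\le y\}$ is a cap whose half-angle $\varphi<\pi/2$ satisfies

$$\sin^2\varphi=\frac y{r^2}\left(1-\frac{(b^2-r^2+y)^2}{4b^2y}\right).\tag{38}$$

In that case $b=O(\sqrt n)$. In particular, $\mathbb P[S_i\ge0]\le1/M$ for every codeword.

Call a codeword *typical* if $|b^2-(r^2-D)|\le n^{2/3}$. By (38) with $y=D+2dK$, the expected number of atypical codewords with slack at least $-K$ is $O(\sqrt n)\,e^{-\Omega(n^{1/3})}$. They can therefore be ignored.

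For a typical codeword, $\omega=\langle X,c\rangle/(rb)$ has density proportional to $(1-\omega^2)^{(n-3)/2}$. The slack is an affine function of $\omega$ with slope $rb/d$. Its density is thus log-concave, with logarithmic derivative

$$-(n-3)\,\frac\omega{1-\omega^2}\,\frac d{rb}=-1+o(1)$$

uniformly over bounded slacks. Hence, for every interval $A$ that is bounded below,

$$\mathbb P[S_i\in A]=(1+o(1))\,\mathbb P[S_i\ge0]\int_Ae^{-s}\,ds.$$

Summing over the codewords gives (4).

*Property 2.* Let $X'$ have the source distribution, and let $\perp$ denote projection orthogonal to $X'$. Set

$$X=|X'|\,\frac{X'+\alpha G^\perp}{|X'+\alpha G^\perp|},\qquad\alpha^2=\frac{4kd^2}{n\Delta},\qquad u_i=\frac{c_i^\perp}{|c_i^\perp|}.\tag{39}$$

The two words have equal norms and their joint law is orthogonally invariant, so they are exchangeable.

A typical codeword with bounded slack at $X'$ satisfies

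$$\langle X',c_i\rangle=n(\sigma^2-d+o(1)),\qquad|c_i^\perp|^2=n\left(\frac\Delta2+o(1)\right).\tag{40}$$

For two such codewords, $|c_i-c_j|^2=n\Delta(1-\langle u_i,u_j\rangle)+o(n)$. This is the second part of (5).

By the law of large numbers, in probability,

$$\frac{|X'|}{|X'+\alpha G^\perp|}=1-\frac{\alpha^2}{2\sigma^2}(1+o(1)).$$

Together with (40), this gives

$$S_i(X)-S_i(X')=\frac{\langle X-X',c_i\rangle}d=-k+\sqrt{2k}\,\langle G,u_i\rangle+o(1).$$

By Property 1, the number of codewords involved is bounded in probability. The errors therefore vanish simultaneously, which proves (5). $\blacksquare$
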